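\documentclass{amsproc}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\gal}{^{\circ}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\set}[2]{\{#1\mid #2\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\condm}{$(\mathcal{M})$}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Dimension thresholds for Moreau conjugacies]{Dimension thresholds for the invertibility of Moreau conjugacies}
\author{Claude}
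\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite max-plus linear system with a unique solution has at most as many unknowns as equations. We ask what becomes of this count for an equation $Bf=g$, where $B$ is a Moreau conjugacy with a smooth kernel, and the equations and the unknowns are indexed by compact manifolds of dimensions $n$ and $m$. We show that the kernels for which some such equation has a unique solution contain an open set if, and only if, $m<n(n+3)/2$, and that they are nowhere dense otherwise. With an analytic kernel, $n=2$ suffices for every $m$. The expected bound $m\leq n$ is recovered when the topologically minimal coverings which characterise uniqueness are replaced by algebraically minimal ones.
\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be compact metric spaces and let $b:X\times Y\to\R$ be continuous. The \emph{Moreau conjugacy} with kernel $b$ is the map
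\[
Bf(x)=\sup\set{b(x,y)-f(y)}{y\in Y}\;,
\]
defined on the set $\sF$ of lower semicontinuous (l.s.c.) functions from $Y$ to $\R\cup\{\pm\infty\}$. Up to the sign of $f$, the equation $Bf=g$ is a max-plus linear system, with one equation for each point of $X$ and one unknown for each point of $Y$. Borrowing the terminology used for matrices~\cite{BH,But}, we say that $g:X\to\R$ is \emph{simple} if $Bf=g$ has exactly one solution $f\in\sF$, and that $b$ is \emph{strongly regular} if some $g$ is simple.

When $X$ and $Y$ are finite, Vorobyev~\cite{Vor} and Zimmermann~\cite{Zim} characterised the simple vectors by the minimality of a covering of $X$ indexed by $Y$. Butkovi\v{c} and Hevery~\cite{BH} showed that a square matrix is strongly regular exactly when it has a unique optimal assignment. Akian, Gaubert and Kolokoltsov~\cite{AGK} extended the covering criterion to topological spaces. The notion of minimality then splits in two. A covering is \emph{algebraically} minimal if no index can be removed, and \emph{topologically} minimal if no nonempty open set of indices can be removed. Uniqueness corresponds to the second, weaker, notion. The same authors extended the theorem of Butkovi\v{c} and Hevery to countable discrete spaces in~\cite{AGK3}.

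It is observed in~\cite[Section~5]{AGK} that, for finite sets, uniqueness forces $\#Y\leq\#X$. Conversely, by~\cite{BH}, a generic matrix with $\#Y\leq \#X$ is strongly regular. We study the continuous version of this count:
\begin{quote}
\emph{If $X$ and $Y$ are compact manifolds, of dimensions $n$ and $m$, for which pairs $(n,m)$ can a kernel be strongly regular?}
\end{quote}
Since $m-n$ is the expected dimension of a subdifferential of $g$, one may guess that the answer is $m\leq n$. This is correct for algebraic minimality, but not for uniqueness. The following table gives the necessary and sufficient condition for a minimal covering to exist. Its entries do not depend on the topology of $X$ and $Y$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & algebraically & topologically minimal\\[-1mm]
 & minimal & (uniqueness)\\ \hline
for some $C^\infty$ kernel & always & always\\
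for some analytic kernel & $m\leq n$ & $m=1$ or $n\geq 2$\\
for an open set of $C^\infty$ kernels & $m\leq n$ & $m<n(n+3)/2$
\end{tabular}
\end{center}
Thus a surface of equations can stably determine a function of four variables, but not of five.

The last entry is our main result (Section~\ref{sec-smooth}). Below the threshold, uniqueness comes from a maximum principle (Section~\ref{sec-prel}), applied to perturbations of harmonic polynomials of degree two. From the threshold on, the maps $x\mapsto d_yb(x,y)$ are, for a generic kernel and at most points, \emph{free} in the sense of the theory of isometric embeddings~\cite{Nash,GR}. We solve the linear system which Nash attached to a free map, and obtain curves along which subdifferentials propagate. The main step is to show that no choice of $g$ can exploit the points where freeness fails. Analytic kernels and algebraic minimality are treated in Section~\ref{sec-analytic}. In Section~\ref{sec-ex}, we establish the first row of the table, and we construct a convex function on a ball of $\R^m$ which is determined, among all l.s.c.\ functions, by the restriction of its Legendre-Fenchel transform to a surface. This gives a G\"artner-Ellis type statement which uses only two real parameters.

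The closest results known to us concern optimal transport between spaces of unequal dimensions. Pass~\cite{Pass} and McCann and Pass~\cite{MP} studied the $(m-n)$-dimensional level sets of $y\mapsto d_xb(x,y)$, which we call leaves. For twisted nondegenerate kernels and marginals with densities, it is shown in~\cite{MP} that almost every subdifferential of the optimal potential fills a part of positive measure of a leaf. Lemma~\ref{lem-leaf} below is a pointwise relative of~\cite[Theorem~4]{MP}, where the potentials are $C^2$. These results do not answer our question, in which $g$ is arbitrary, and they do not involve the number $n(n+3)/2$. Our use of Baire's theorem is in the spirit of Klee's proof that most convex bodies are smooth and strictly convex~\cite{Klee}.

\section{Simple Functions and Minimal Coverings}\label{sec-prel}
In this section, $X$ and $Y$ are compact metric spaces, $b$ is continuous, and $C(X)$ carries the uniform norm. We set
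\[
B\gal h(y)=\sup\set{b(x,y)-h(x)}{x\in X},\qquad P=BB\gal,\qquad \sI=P(C(X))\;.
\]
Recall that $Ph\leq h$, that $B\gal P=B\gal$, and that $Bf\leq g$ is equivalent to $f\geq B\gal g$. A finite function of the form $Bf$ is the supremum of an equicontinuous family. Hence $\sI$ is the set of all $g:X\to\R$ for which $Bf=g$ is solvable, and $B\gal g$ is then the least solution.

The \emph{contact set} of $h\in C(X)$ is
\[
\Gamma(h)=\set{(x,y)\in X\times Y}{x\text{ maximises }b(\cdot,y)-h}\;.
\]
Its sections $\partial\gal h(x)=\set{y}{(x,y)\in\Gamma(h)}$ are the subdifferentials of~\cite{AGK}. For brevity, we call them the \emph{cells} of $h$. They are compact and they cover $Y$. If $g=Ph$, then
\begin{equation}\label{e-cells}
\begin{gathered}
\partial\gal g(x)=\operatorname*{arg\,max}\,\bigl(b(x,\cdot)-B\gal h\bigr)\neq\emptyset\;,\\
\partial\gal h(x)\neq\emptyset\implies\partial\gal g(x)=\partial\gal h(x)\;.
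\end{gathered}
\end{equation}
The set of maximisers of a continuous function on a compact space depends upper semicontinuously on the function. Therefore, for open sets $\Omega\subset X\times Y$ and $U\subset Y$, the conditions ``$\Gamma(h)\subset\Omega$'' and ``$U$ contains a cell of $Ph$'' are open in $(b,h)$.

For $g\in\sI$, the sets $(\partial\gal g)^{-1}(y)=\set{x}{(x,y)\in\Gamma(g)}$, $y\in Y$, cover $X$. This covering is algebraically minimal if every singleton of $Y$ is a cell, and topologically minimal if every nonempty open subset of $Y$ contains a cell. The next lemma is essentially~\cite[Corollary~4.9]{AGK}; we recall the argument.

\begin{lemma}\label{lem-agk}
Let $g\in\sI$. If a closed set $Y'\subset Y$ meets every cell of $g$, then the function equal to $B\gal g$ on $Y'$ and to $+\infty$ elsewhere solves $Bf=g$. Moreover, $g$ is simple if, and only if, every nonempty open subset of $Y$ contains a cell of $g$.
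\end{lemma}
\begin{proof}
The first assertion follows from~\eqref{e-cells}, and it implies the ``only if'' part. Let $f\in\sF$ be a solution, so that $f\geq B\gal g$. The supremum defining $Bf(x)$ is attained at some $y$, and then $y\in\partial\gal g(x)$ and $f(y)=B\gal g(y)$. So the closed set $\{f\leq B\gal g\}$ meets every cell. If every nonempty open set contains a cell, this closed set is $Y$.
\end{proof}

\begin{lemma}\label{lem-flat}
Let $h\in C(X)$, $y_0\in Y$ and $\varepsilon>0$. There exist $h'\in C(X)$ with $\|h'-h\|\leq\varepsilon$, and a nonempty open set $W\subset X$, such that for all $x\in W$ we have $y_0\in\partial\gal h'(x)$ and
\[
y\in\partial\gal h'(x)\implies b(\cdot,y)-b(\cdot,y_0)\text{ has a local maximum at }x\;.
\]
\end{lemma}
\begin{proof}
The function $\ell=b(\cdot,y_0)-B\gal h(y_0)$ is below $h$ and touches it. Take $h'=\max(h-\varepsilon,\ell)$ and $W=\{h-\varepsilon<\ell\}$. Both assertions follow from the fact that $h'\geq\ell$ on $X$, with equality on $W$.
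\end{proof}

For an open set $\Omega\subset X\times Y$, consider the following maximum principle:
\begin{quote}
\condm: \ if $(x,y)$ and $(x,y')$ are distinct points of $\Omega$, then $x$ is not a local maximum of $b(\cdot,y')-b(\cdot,y)$.
\end{quote}
The twist condition of optimal transport, that is the injectivity of $y\mapsto d_xb(x,y)$, excludes all the critical points of these differences, and so it requires $m\leq n$. Condition \condm\ allows saddle points.

\begin{proposition}\label{prop-max}
If \condm\ holds on $\Omega$, then $Ph$ is simple for all $h$ in a residual subset of the open set $\sH_\Omega=\set{h\in C(X)}{\Gamma(h)\subset\Omega}$. In particular, $b$ is strongly regular as soon as $\sH_\Omega\neq\emptyset$.
\end{proposition}
\begin{proof}
Let $U\subset Y$ be open, $y_0\in U$ and $h\in\sH_\Omega$. For small $\varepsilon$, the function $h'$ of Lemma~\ref{lem-flat} is in $\sH_\Omega$. By \condm\ and~\eqref{e-cells}, $\{y_0\}$ is a cell of $Ph'$. Hence the set of $h$ such that $U$ contains a cell of $Ph$ is open and dense in $\sH_\Omega$. Let $U$ run over a countable base, and apply Lemma~\ref{lem-agk}.
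\end{proof}

\section{Strong Regularity of Smooth Kernels}\label{sec-smooth}
\subsection{Statement of the Results}
In Sections~\ref{sec-smooth} and~\ref{sec-analytic}, $X$ and $Y$ are compact $C^\infty$ manifolds without boundary, of dimensions $n\geq1$ and $m\geq1$, embedded in Euclidean spaces. We denote by $\sK$ the Fr\'echet space $C^\infty(X\times Y)$ and by $\sR\subset\sK$ the set of strongly regular kernels. We put
\[
s=\frac{n(n+3)}{2}\;.
\]

\begin{theorem}\label{th-main}
The following assertions hold.
\begin{enumerate}
\item[(i)] If $m<n$, then $\sR$ is residual in $\sK$.
\item[(ii)] If $n\leq m<s$, then $\sR$ and $\sK\setminus\sR$ both have nonempty interior.
\item[(iii)] If $m\geq s$, then $\sR$ is nowhere dense in $\sK$.
\end{enumerate}
In particular, $\sR$ has nonempty interior if, and only if, $m<s$.
\end{theorem}

In the last case, one can dispense with most of the unknowns.

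\begin{theorem}\label{th-thin}
Let $m\geq s$. For all $b$ in a residual subset of $\sK$, and for all $g\in\sI$, the equation $Bf=g$ has a solution which equals $+\infty$ on a dense open subset of $Y$.
\end{theorem}

\subsection{Proof of Assertions (i) and (ii) of Theorem~\ref{th-main}}
\begin{proof}[Proof of Assertion (i)]
Fix countable bases of nonempty open sets $W\subset X$ and $U\subset Y$, and a point $y_U$ in each $U$. Let $\sK_{U,W}$ be the open set of kernels such that
\begin{equation}\label{e-tw}
d_xb(x,y_U)\notin\set{d_xb(x,y)}{y\in Y\setminus U}\quad\text{for some }x\in W\;.
\end{equation}
Since $m<n$, the set in~\eqref{e-tw} has empty interior in $T^*_xX$. Adding to $b$ a small term $\psi(x)\chi(y)$, where $\chi$ is supported in $U$ and $\chi(y_U)=1$, we see that $\sK_{U,W}$ is dense. Let $b$ belong to all the $\sK_{U,W}$. By Lemma~\ref{lem-flat} with $y_0=y_U$, the open set of $h$ such that $U$ contains a cell of $Ph$ is dense in $C(X)$. By Baire's theorem and Lemma~\ref{lem-agk}, some $Ph$ is simple.
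\end{proof}

The following construction makes a local model global.

\begin{lemma}\label{lem-patch}
Let $p_1,\ldots,p_m$ be polynomials on $\R^n$ vanishing at $0$. There exist $b\in\sK$, $h\in C(X)$, and finitely many coordinate balls $A_i\subset X$ and $N_i\subset Y$, the closures of the $A_i$ being disjoint, such that
\[
\Gamma(h)\subset\Omega:=\bigcup_i A_i\times N_i,\qquad
b(x,y)=\theta_i(y)+\sum_{j=1}^m y_jp_j(x)\quad\text{on }\bar A_i\times\bar N_i\;,
\]
where the $\theta_i$ are smooth and the last formula is written in local coordinates.
\end{lemma}
\begin{proof}
Cover $Y$ by finitely many coordinate balls $N_i$, relatively compact in their charts. Choose $\theta_i\in C^\infty(Y,[0,1])$ supported in $N_i$, with $\max_i\theta_i\equiv1$. Choose disjoint closed coordinate balls $\bar A_i\subset X$, whose centres $a_i$ have coordinates $0$. Using cut-off functions, extend the above formula to a kernel such that $b(a_i,\cdot)=\theta_i$ on the whole of $Y$. Let $h(x)=L\min_i|x-a_i|$, where $L$ exceeds the Lipschitz constant of $b$ in $x$. Then $\Gamma(h)=\set{(a_i,y)}{\theta_i(y)=1}\subset\Omega$.
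\end{proof}

\begin{proof}[Proof that $\sR$ has nonempty interior when $m<s$]
The harmonic polynomials of degree at most two on $\R^n$ which vanish at $0$ form a space of dimension $s-1$. Apply Lemma~\ref{lem-patch} to linearly independent elements $p_1,\ldots,p_m$ of this space.

For a unit vector $v\in\R^m$, there is no point at which $p_v=\sum_jv_jp_j$ has zero gradient and negative semidefinite Hessian. Indeed, a semidefinite Hessian of trace zero vanishes, and $p_v$ is then a nonzero linear form. By compactness, there is $\eta>0$, independent of $v$, such that no function which is $\eta$-close to $p_v$ in $C^2(\bar A_i)$ has a local maximum in $A_i$.

Let $b'$ be close to $b$ in the $C^3$ norm. For distinct $y,y'\in N_i$ and $v=(y'-y)/|y'-y|$, the function
\[
\frac{b'(\cdot,y')-b'(\cdot,y)}{|y'-y|}=\int_0^1\ip{\nabla_yb'(\cdot,y+t(y'-y))}{v}\,dt
\]
is $\eta$-close to $p_v$, up to an additive constant. So $b'$ satisfies \condm\ on $\Omega$. The inclusion $\Gamma(h)\subset\Omega$ also persists, and Proposition~\ref{prop-max} shows that $b'\in\sR$.
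\end{proof}

\begin{proof}[Proof that $\sK\setminus\sR$ has nonempty interior when $m\geq n$]
Fix $y_0\in Y$. Take finitely many disjoint embedded closed $n$-discs $D_i\subset Y\setminus\{y_0\}$, and diffeomorphisms $\pi_i$ from $D_i$ onto closed coordinate balls of $X$, such that the concentric balls of half radius cover $X$. Choose $b\in\sK$ with $b(\cdot,y_0)=0$ and $b(x,y')=-|x-\pi_i(y')|^2$ for $y'\in D_i$.

For $y'\in D_i$, the function $b(\cdot,y')-b(\cdot,y_0)$ has a unique maximiser $\pi_i(y')$, which is nondegenerate. Hence, if $b'$ is $C^2$-close to $b$, and if $y$ lies in a small neighbourhood $U$ of $y_0$ disjoint from the $D_i$, then $b'(\cdot,y')-b'(\cdot,y)$ has a unique maximiser $\pi'_i(y')$. The map $\pi'_i$ is continuous and uniformly close to $\pi_i$. By Brouwer's theorem, the sets $\pi_i'(D_i)$ cover $X$.

Now consider the kernel $b'$, a function $g\in\sI$, and $(x,y)\in\Gamma(g)$ with $y\in U$. Write $x=\pi'_i(y')$. The point $x$ maximises both $b'(\cdot,y)-g$ and $b'(\cdot,y')-b'(\cdot,y)$, hence also their sum. So $y'\in\partial\gal g(x)\setminus U$. Thus $U$ contains no cell, and $g$ is not simple.
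\end{proof}

\subsection{Free Points, and Proof of Assertion (iii) and of Theorem~\ref{th-thin}}
We first give a sufficient condition for nonuniqueness, valid in all dimensions.

\begin{definition}
A point of $X\times Y$ has a \emph{drift} if it has a neighbourhood $W\times U$ on which there is a smooth nowhere vanishing field $V(x,y)\in T_yY$ such that
\begin{equation}\label{e-drift}
\ip{\nabla_yb(x',y)-\nabla_yb(x,y)}{V(x,y)}\leq0\qquad\forall x,x'\in W,\ y\in U\;.
\end{equation}
An open coordinate ball $U\subset Y$ is \emph{removable} for $g\in\sI$ if every cell of $g$ which meets $U$ meets its boundary.
\end{definition}
If $g$ has a removable ball, then $g$ is not simple, by Lemma~\ref{lem-agk}.

\begin{lemma}\label{lem-drift}
Let $g\in\sI$ and let $Y_1\subset Y$ be open and nonempty. If all the points of $\Gamma(g)\cap(X\times Y_1)$ have a drift, then $Y_1$ contains the closure of a removable ball.
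\end{lemma}
\begin{proof}
Let $A$ run over the closures of a countable base of $X$, and let $Y_A$ be the projection of $\Gamma(g)\cap(A\times Y)$ on $Y$. These sets are closed. By Baire's theorem, some $y_0\in Y_1$ lies on the boundary of none of them.

Cover the compact set $(\partial\gal g)^{-1}(y_0)$ by the interiors of finitely many small sets $A_i$, each of which meets it. Then $y_0$ belongs to $Y_{A_i}$, hence to its interior. If the $A_i$ and the ball $U$ centred at $y_0$ are small enough, we have
\[
\bar U\subset Y_1\cap\bigcap_iY_{A_i},\qquad \Gamma(g)\cap(X\times U)\subset\bigcup_iA_i\times U\;,
\]
and there are fields $V_i$ satisfying~\eqref{e-drift} on $A_i\times\bar U$, with $\ip{V_i}{v_i}\geq1$ for some constant vectors $v_i$.

Let $(x,y)\in\Gamma(g)$ with $y\in U$, and choose $i$ such that $x\in A_i$. The integral curve of $V_i(x,\cdot)$ issued from $y$ reaches a point $y_1$ of the boundary of $U$. By~\eqref{e-drift}, $b(x',\cdot)-b(x,\cdot)$ is nonincreasing along this curve, for all $x'\in A_i$. So $x$ maximises $b(\cdot,y_1)-g$ on $A_i$. Since $y_1\in Y_{A_i}$, this maximum is the maximum on $X$, which means that $y_1\in\partial\gal g(x)$.
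\end{proof}

In local coordinates, let $J(x,y)$ be the $s\times m$ matrix with rows
\[
\nabla_y\partial_{x_i}b\quad(1\leq i\leq n),\qquad \nabla_y\partial_{x_i}\partial_{x_j}b\quad(1\leq i\leq j\leq n)\;.
\]
We say that $(x,y)$ is \emph{nondegenerate} if the first $n$ rows are independent, and \emph{free} if all the rows are. These notions do not depend on the coordinates.

\begin{lemma}\label{lem-free}
Every free point has a drift.
\end{lemma}
\begin{proof}
Near a free point, the linear system
\[
\ip{\nabla_y\partial_{x_i}b}{V}=0,\qquad \ip{\nabla_y\partial_{x_i}\partial_{x_j}b}{V}=-\delta_{ij}
\]
has a smooth solution $V$, which does not vanish. The left-hand side of~\eqref{e-drift} is then $-\frac12|x'-x|^2+O(|x'-x|^3)$.
\end{proof}

The set of non-free points can project onto $Y$, even for a generic kernel. So we must show that it cannot contain the contact set.

We shall use some standard facts. In a chart, $f=B\gal g$ is the supremum of a family bounded in $C^2$, so it is semiconvex. Hence $\nabla f$ is continuous on the set $D$ where $f$ is differentiable, and $\nabla f(y)=\nabla_yb(x,y)$ when $y\in D$ and $(x,y)\in\Gamma(g)$. We say that $f$ is \emph{touched from above} at $y$ if some $C^2$ function majorises $f$ near $y$ and equals it at $y$. This implies $y\in D$. By Alexandrov's theorem~\cite[Theorem~14.25]{Vil}, at almost every $y$ the function $f$ is touched from above, and there is a symmetric matrix $H$ such that
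\begin{equation}\label{e-alex}
\nabla f(y')=\nabla f(y)+H(y'-y)+o(|y'-y|)\quad\text{as }y'\to y,\ y'\in D\;.
\end{equation}

For $x\in X$, we call \emph{$x$-leaves} the level sets of the map $y\mapsto d_xb(x,y)$. Near a nondegenerate point, they are submanifolds of dimension $m-n$.

\begin{lemma}\label{lem-leaf}
Let $g\in\sI$ and $(x_1,y_1)\in\Gamma(g)$, and assume that $f=B\gal g$ is touched from above at $y_1$. Let $A\ni x_1$ be a closed coordinate ball on which
$|\nabla_yb(x,y_1)-\nabla_yb(x_1,y_1)|\geq c|x-x_1|$, with $c>0$. Then, for all $y$ close enough to $y_1$ in the $x_1$-leaf through $y_1$, the point $x_1$ is the only maximiser of $b(\cdot,y)-g$ on $A$.
\end{lemma}
\begin{proof}
Put $q(x)=\nabla_yb(x,y_1)-\nabla f(y_1)$, so that $q(x_1)=0$. There is a constant $K$ such that, for all $x\in A$ and all small $w$,
\[
g(x)\geq b(x,y_1+w)-f(y_1+w)\geq b(x,y_1)-f(y_1)+\ip{q(x)}{w}-K|w|^2\;.
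\]
Increasing $K$ if necessary, we may take $w=q(x)/2K$. This gives
\[
b(x,y_1)-g(x)\leq b(x_1,y_1)-g(x_1)-\frac{c^2}{4K}|x-x_1|^2\qquad\forall x\in A\;.
\]
For $y$ in the leaf, the function $\delta=b(\cdot,y)-b(\cdot,y_1)$ has a critical point at $x_1$, and its Hessian is $O(|y-y_1|)$ on $A$. So $\delta(x)-\delta(x_1)=O(|y-y_1|\,|x-x_1|^2)$. Adding this to the previous inequality gives the result.
\end{proof}

We say that an open set $Y_0\subset Y$ is \emph{good} for $b$ if all the points of $X\times Y_0$ are nondegenerate and if, for every $x\in X$, the points $y$ such that $(x,y)$ is free are dense in the intersection of $Y_0$ with each $x$-leaf.

\begin{proposition}\label{prop-good}
If $Y_0$ is good and $g\in\sI$, then every nonempty open set $Y_1\subset Y_0$ contains the closure of a removable ball.
\end{proposition}
\begin{proof}
The maps $\nabla_yb(\cdot,y)$, $y\in Y_1$, are immersions. After shrinking $Y_1$, we can therefore cover $X$ by finitely many closed coordinate balls $A$ on which all these maps are bi-Lipschitz. Let $Z$ be the closed set of non-free points, and let $E_A$ be the projection of $\Gamma(g)\cap Z\cap(A\times Y)$ on $Y$.

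We claim that the closed set $E_A$ has no interior point in $Y_1$. Otherwise, $B\gal g$ is touched from above at one such point $y_1$. Take $x_1\in A$ with $(x_1,y_1)\in\Gamma(g)$, and let $y$ be close to $y_1$ in the $x_1$-leaf through $y_1$. Since $y\in E_A$, there is $x\in A$ with $(x,y)\in\Gamma(g)\cap Z$. By Lemma~\ref{lem-leaf}, $x=x_1$. Hence $(x_1,y)$ is non-free for all $y$ in an open piece of the leaf, which contradicts the goodness of $Y_0$.

It follows that $Y_1\setminus\bigcup_AE_A$ is open and nonempty. All the contact points above this set are free, and Lemmas~\ref{lem-free} and~\ref{lem-drift} apply.
\end{proof}

\begin{proposition}\label{prop-gen}
Let $m\geq s$ and $y_0\in Y$. There is a dense open subset of $\sK$ for every element of which $y_0$ has a good neighbourhood.
\end{proposition}
\begin{proof}
Let $\sP$ be the space of polynomials of degree at most $n+3$ on $\R^n\times\R^m$, viewed as kernels. Those for which the origin is degenerate form an algebraic set $\Sigma_0$ of codimension $m-n+1$. This is at least $n+1$, since $m\geq s\geq2n$.

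For $I\subset\{1,\ldots,m\}$ of cardinality $n+1$, consider the submatrix of $J$ formed by the first $n$ rows and the columns in $I$. Let $V_I(x,y)\in\R^m$ be the vector whose entries in $I$ are the signed maximal minors of this submatrix, the other entries being zero. It is orthogonal to the first $n$ rows of $J$, so it is tangent to the leaves. At a nondegenerate point, some $V_I$ is nonzero.

Let $y(\tau)$ be the integral curve of $V_I(0,\cdot)$ issued from $0$. Taking Taylor expansions, we view the rows of $J(0,y(\tau))$ as elements of $R^m$, where $R=\R[\tau]/(\tau^{n+1})$. They depend polynomially on the Taylor polynomial of degree $n+3$ of the kernel. For $i\leq j$, let $\Sigma_{I,i,j}\subset\sP$ be the set of kernels such that $V_I(0,0)\neq0$ and the row $\nabla_y\partial_{x_i}\partial_{x_j}b$ belongs to the $R$-module generated by the other $s-1$ rows. This set is semialgebraic, by the Tarski--Seidenberg theorem.

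To bound its dimension, fix all the coefficients of $b\in\sP$, except those of the part $x_ix_ju(y)$, where $u$ has degree at most $n+1$. This fixes the curve and the other rows. The remaining row is $\nabla u(y(\tau))$, up to a factor $2$ when $i=j$. If $V_I(0,0)\neq0$, the linear map $u\mapsto\nabla u(y(\tau))$ is onto $R^m$. Indeed, in coordinates in which the curve is the first axis, any field of covectors $\alpha(\tau)$ along it is the differential of
$\int_0^{y_1}\alpha_1(\tau)\,d\tau+\sum_{k\geq2}y_k\alpha_k(y_1)$,
and we may replace this function by its Taylor polynomial of degree $n+1$ in the original coordinates. The real dimension of $R^m$ is $m(n+1)$, and that of a module with $s-1$ generators is at most $(s-1)(n+1)$. So $\Sigma_{I,i,j}$ has codimension at least $(m-s+1)(n+1)\geq n+1$.

Let $\Sigma$ be the closure of the union of $\Sigma_0$ and of the $\Sigma_{I,i,j}$. It is semialgebraic, of codimension at least $n+1$. Fix a chart at $y_0$, and cover $X$ by finitely many closed coordinate balls $A$. Denote by $T_{x,y}b\in\sP$ the Taylor polynomial of $b$ at $(x,y)$. For each $A$, the condition
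\begin{equation}\label{e-avoid}
T_{x,y_0}b\notin\Sigma\qquad\forall x\in A
\end{equation}
is open in $\sK$. To see that it is dense, add to $b$ a polynomial $Q\in\sP$, cut off away from $A\times\{y_0\}$. The polynomials $Q$ for which~\eqref{e-avoid} fails form the image of $A\times\Sigma$ by a smooth map. Since $n+\dim\Sigma<\dim\sP$, this image has measure zero.

Assume that $b$ satisfies~\eqref{e-avoid} for every $A$. There is a neighbourhood $Y_0$ of $y_0$ such that $T_{x,y}b\notin\Sigma$ on each $A\times Y_0$. In particular, all the points of $X\times Y_0$ are nondegenerate. Suppose that $(x,y)$ is non-free for all $y$ in a nonempty open piece of an $x$-leaf in $Y_0$. This piece contains a nonconstant integral curve of some $V_I(x,\cdot)$. Choose a point $y$ of this curve at which the rank of $J$ is maximal, and complete the first $n$ rows of $J(x,y)$, by further rows, to a basis of its row space. Some row $\nabla_y\partial_{x_i}\partial_{x_j}b$ is left out. Along the curve, near $y$, it is a combination of the chosen rows with smooth coefficients. Hence $T_{x,y}b\in\Sigma_{I,i,j}$, a contradiction. So $Y_0$ is good.
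\end{proof}

\begin{proof}[Proof of Assertion (iii) of Theorem~\ref{th-main}, and of Theorem~\ref{th-thin}]
By Propositions~\ref{prop-good} and~\ref{prop-gen}, there is a dense open set of kernels for which every $g\in\sI$ has a removable ball. This shows (iii).

Letting $y_0$ run over a countable dense set, we get a residual set of kernels for which the union of the good open sets is dense in $Y$. Take such a kernel, and let $g\in\sI$. The cells being compact, Zorn's lemma provides a minimal closed set $Y'$ which meets all of them. If $Y'$ had an interior point, it would contain the closure of a removable ball $U$, by Proposition~\ref{prop-good}, and $Y'\setminus U$ would still meet every cell. So $Y'$ is nowhere dense, and we conclude by Lemma~\ref{lem-agk}.
\end{proof}

\section{Analytic Kernels and Algebraic Minimality}\label{sec-analytic}
\subsection{Statement of the Results}
We now take $X$ and $Y$ to be real analytic submanifolds of Euclidean spaces. By the embedding theorems of Whitney~\cite{Whi} and Morrey~\cite{Mor}, this is no loss of generality. Polynomial kernels are then dense in $\sK$.

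The first result shows that the finite count does hold for algebraic minimality. It makes no rank or twist assumption on $b$, and no regularity assumption on $g$.

\begin{theorem}\label{th-alg}
Let $b$ be analytic, $m>n$ and $g\in\sI$. There is a dense open set $Y^*\subset Y$ such that, for almost every $y\in Y^*$, each cell containing $y$ contains a nonconstant arc issued from $y$. In particular, the covering associated to $g$ is not algebraically minimal.
\end{theorem}

\begin{corollary}\label{cor-alg}
The following are equivalent:
\begin{enumerate}
\item[(a)] $m\leq n$;
\item[(b)] for every kernel in some nonempty open subset of $\sK$, there is $g\in\sI$ whose covering is algebraically minimal;
\item[(c)] such a $g$ exists for some analytic kernel.
\end{enumerate}
\end{corollary}

For uniqueness, by contrast, the count holds only when $n=1$.

\begin{theorem}\label{th-analytic}
There exists a strongly regular analytic kernel on $X\times Y$ if, and only if, $m=1$ or $n\geq2$.
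\end{theorem}

\subsection{Proofs of the Results}
We work over a ball which is relatively compact in an analytic chart of $Y$, and ``subanalytic'' means globally subanalytic. We use the following properties of this class~\cite{BM,DM}. It is stable under first-order definitions. Each of its sets is a finite union of subanalytic analytic submanifolds. Taking the closure preserves the dimension, and a subanalytic map of constant rank $r$ has an image of dimension $r$. A subanalytic function with finitely many values, defined on a manifold, is locally constant outside a subanalytic set of smaller dimension.

\begin{proof}[Proof of Theorem~\ref{th-alg}]
Let $U_0$ be any ball as above. It suffices to find a nonempty open set $U\subset U_0$ in which the conclusion holds almost everywhere. Put $f=B\gal g$ and
\[
\Psi:X\times U_0\to\R^m\times\R^m,\qquad\Psi(x,y)=(y,\nabla_yb(x,y))\;.
\]
Let $\omega=\sum_jdp_j\wedge dy_j$ be the symplectic form of the target. For $U\subset U_0$, let $\Lambda_U=\set{(y,\nabla f(y))}{y\in U\cap D}$. This set lies in the image of $\Psi$.

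\emph{Step 1: a manifold containing the gradient of $f$.} Among the pairs $(U,C)$, where $U\subset U_0$ is open and nonempty and $C\supset\Lambda_U$ is subanalytic, choose one for which $d=\dim C$ is minimal. If $C'$ is subanalytic and $\dim C'<d$, its closure does not contain $\Lambda_U$. As $\nabla f$ is continuous on $D$, we get:
\begin{quote}
$(*)$ \ after shrinking $U$, we may assume that $\Lambda_U$ lies in an arbitrarily small ball, disjoint from $C'$.
\end{quote}
By $(*)$, we may assume that $C$ is an analytic submanifold of dimension $d$, on which $\omega$ has constant rank $2r$. At a point of $U$ where~\eqref{e-alex} holds, the tangent space of $C$ contains the graph of $H$, because $D$ is dense. This graph is isotropic and has dimension $m$. Hence $r\leq d-m$.

\emph{Step 2: characteristic curves with $x$ fixed.} For a submanifold $M\subset X\times U_0$, define at each point of $M$
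\[
T_0=TM\cap(\{0\}\times\R^m),\qquad N=\set{\xi\in T_0}{\Psi^*\omega(\xi,TM)=0}\;.
\]
By induction on the dimension, we can partition $\Psi^{-1}(C)$ into finitely many subanalytic submanifolds $M$, on each of which the rank of $\Psi|_M$ and the dimension of $N$ are constant. By $(*)$, we may assume that $\Lambda_U$ avoids the images of the pieces on which this rank is less than $d$.

Let $y_0\in U$ be a point where $f$ is touched from above, and let $(x_0,y_0)\in\Gamma(g)$. Then $\Psi(x_0,y_0)\in\Lambda_U$. So $(x_0,y_0)$ lies in a piece $M$ such that $\Psi:M\to C$ is a submersion. The form $\Psi^*\omega$ has rank $2r$ on $M$. It vanishes on $T_0$, and $\dim T_0\geq d-n$. The image of $T_0$ in the quotient of $TM$ by the kernel of $\Psi^*\omega$ is isotropic, so its dimension is at most $r$. Therefore
\[
\dim N\geq d-n-r\geq m-n>0\;.
\]
Integrating a nonvanishing local section of the bundle $N$, we get a curve $(x_0,y(t))$ in $M$, with $y(0)=y_0$ and $\dot y\neq0$. The curve $\gamma(t)=\Psi(x_0,y(t))$ lies in $C$ and satisfies
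\begin{equation}\label{e-char}
\omega(\dot\gamma(t),T_{\gamma(t)}C)=0\;.
\end{equation}

\emph{Step 3: the curve stays in the cell.} Choose coordinates $y=(t,z)\in\R\times\R^{m-1}$ in which $y(t)=(t,0)$, and put $u=f-b(x_0,\cdot)+g(x_0)$. The function $u$ is semiconvex and nonnegative, and its zero set is $\partial\gal g(x_0)$. Near the origin, $u\leq K|y|^2$ for some $K>0$.

The change of coordinates and the translation of the fibres by $-\nabla_yb(x_0,\cdot)$ preserve $\omega$. After these transformations, $C$ contains the graph of $\nabla u$ near the origin, and $\gamma(t)=(t,0,0,0)$ in the coordinates $(t,z,p_t,p_z)$. By~\eqref{e-char}, the restriction of $p_t$ to $C$ vanishes, together with its differential, along $\gamma$. So $p_t=O(|z|^2+|p_z|^2+p_t^2)$ on $C$, near $\gamma(0)$. Since $\nabla u$ tends to $0$ at the origin, there is $L>0$ such that
\begin{equation}\label{e-hj}
|\partial_tu|\leq L\,(|z|^2+|\nabla_zu|^2)
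\end{equation}
at every point close to the origin where $u$ is differentiable.

We finish by a comparison argument of viscosity type. Let $a=L(1+4(K+2)^2)$ and $w(t,z)=(K+1+at)|z|^2$. For $0\leq t\leq1/a$, we have
\begin{equation}\label{e-super}
\partial_tw\geq L\,(|z|^2+|\nabla_zw|^2)\;.
\end{equation}
Fix a small $\rho>0$. At $t=0$, we have $u-w\leq-|z|^2$. So we can choose a small $T\in(0,1/a]$ such that $u<w$ when $|z|=\rho$ and $0\leq t\leq T$. Suppose that $u>w$ somewhere in $[0,T)\times\{|z|\leq\rho\}$. For small $\varepsilon>0$, the function $u-w-\varepsilon/(T-t)$ then attains a positive maximum at an interior point of this cylinder. At this point $u$ is touched from above, so it is differentiable, with $\nabla_zu=\nabla_zw$ and $\partial_tu>\partial_tw$. This contradicts~\eqref{e-hj} and~\eqref{e-super}. Hence $0\leq u(t,0)\leq w(t,0)=0$, that is $y(t)\in\partial\gal g(x_0)$, for $0\leq t<T$.
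\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-alg}]
The implication (b)$\Rightarrow$(c) follows from the density of polynomial kernels, and (c)$\Rightarrow$(a) from Theorem~\ref{th-alg}. If $m\leq n$, apply Lemma~\ref{lem-patch} with $p_j(x)=x_j$. For $b'$ close to $b$, and $x\in A_i$, the map $y\mapsto d_xb'(x,y)$ is injective on $N_i$. Moreover, $\Gamma(h')\subset\Omega$ for the kernel $b'$ and some smooth $h'$ close to $h$. Every $y\in\partial\gal h'(x)$ satisfies $d_xb'(x,y)=dh'(x)$, so the nonempty cells of $h'$ are singletons. They cover $Y$, and they are cells of $Ph'$ by~\eqref{e-cells}. This shows (b).
\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{th-analytic}]
The case $m=1$ follows from Corollary~\ref{cor-alg}. Let $n\geq2$ and $Y\subset\R^k$. Choose an analytic map $\zeta:X\to\C$ which is a submersion on an open neighbourhood $W$ of a point $a$, for instance a suitable linear projection. Put
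\[
b(x,y)=\sum_{j=1}^ky_j\re\bigl(\zeta(x)^j\bigr)\;.
\]
For $y\neq y'$, the difference $b(\cdot,y')-b(\cdot,y)$ is a nonconstant harmonic function of $\zeta$. Since $\zeta$ is open on $W$, Condition \condm\ holds on $\Omega=W\times Y$. The function $L|x-a|$ belongs to $\sH_\Omega$ for large $L$, and Proposition~\ref{prop-max} applies.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem~\ref{th-analytic}]
Let $n=1$, $m\geq2$, $g\in\sI$ and $f=B\gal g$. We look for a removable ball. The manifold $X$ is a finite union of circles $X_i$. Fix a ball $Y_0$, and let $r_i$ be the maximal rank of the $2\times m$ matrix $J$ on $X_i\times Y_0$.

If $r_i=2$, the points of $X_i\times Y_0$ outside a proper analytic subset are free, so they have a drift. If $r_i=1$, the vector $\beta=\nabla_y\partial_xb$ is not identically zero. Where it is nonzero, its direction is locally independent of $x$, because $\partial_x\beta$ is proportional to $\beta$. A local nonvanishing field $V(y)$ orthogonal to this direction satisfies~\eqref{e-drift} with equality. If $r_i=0$, any nonzero constant field does. So the points without a drift lie in a subanalytic set $Z$ of dimension at most $m$.

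By the cell decomposition of subanalytic sets, we may shrink $Y_0$ to a ball over which $Z$ is a finite union of graphs of analytic maps $\xi_j:Y_0\to X$. If all the sets $\set{y}{(\xi_j(y),y)\in\Gamma(g)}$, which are closed in $Y_0$, have empty interior, we conclude by Lemma~\ref{lem-drift}.

Otherwise, $\nabla f(y)=\nabla_yb(\xi_j(y),y)$ almost everywhere in some ball $U$, for some $j$. So $f$ is analytic in $U$. The analytic set
\[
M=\set{(x,y)\in X\times U}{\nabla_yb(x,y)=\nabla f(y)}
\]
contains $\Gamma(g)\cap(X\times U)$. For each $i$, either $M$ contains $X_i\times U$, or $M\cap(X_i\times U)$ has dimension at most $m$. After shrinking $U$, the set $M$ is thus a finite union of products $X_i\times U$ and of graphs of analytic maps $U\to X$, each of which is constant or a submersion. Since $m\geq2$, we may also assume that each of these maps is constant along the integral curves of a vector field close to a nonzero constant field. Hence every point $(x,y)\in M$ is the origin of a curve $(x,y(t))$ in $M$ such that $y(t)$ tends to the boundary of $U$. The function $b(x,\cdot)-f$ is constant along $y(t)$. So if $y\in\partial\gal g(x)$, the whole curve lies in this cell. Therefore $U$ is removable.
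\end{proof}

\section{Two Examples}\label{sec-ex}
\subsection{The Legendre-Fenchel Transform on a Surface}
Let $m\geq3$, let $Y$ be the closed unit ball of $\R^m$, and let $X$ be the closed unit disc of $\C$. Let $\gamma(x)\in\R^m$ consist of the first $m$ terms of the sequence
\[
\re x,\ \im x,\ \re x^2,\ \im x^2,\ \ldots
\]
Then $S=\gamma(X)$ is an embedded surface. For the kernel $b(x,y)=\ip{\gamma(x)}{y}$, we have $Bf=f^\star\circ\gamma$, where $f^\star$ is the Legendre-Fenchel transform of $f$, extended by $+\infty$ outside $Y$.

\begin{proposition}\label{prop-fenchel}
There is a Lipschitz convex function $f:Y\to\R$, with $\min f=0$, having the following properties.
\begin{enumerate}
\item[(a)] If $f_1\in\sF$ and $f_1^\star=f^\star$ on $S$, then $f_1=f$.
\item[(b)] If probability measures $\mu_k$ on $Y$ satisfy
\[
\lim_{k\to\infty}\frac1k\log\int e^{k\ip{p}{y}}\,d\mu_k(y)=f^\star(p)\qquad\forall p\in S\;,
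\]
then they satisfy the large deviation principle with rate function $f$.
\item[(c)] Almost every $y\in Y$ is the centre of a flat $(m-2)$-dimensional disc on which $f$ is affine.
\end{enumerate}
\end{proposition}
\begin{proof}
By the maximum principle for harmonic functions, \condm\ holds on $\Omega=\{|x|<1\}\times Y$. The function $L|x|$ is in $\sH_\Omega$ for large $L$. Proposition~\ref{prop-max} provides a simple $g$. Adding a constant to $g$, we may assume that $f=B\gal g$ has minimum zero. This function is Lipschitz and convex, and it satisfies (a).

For (b), we use the usual passage from uniqueness to large deviations, as in~\cite{AGK2}. Since $Y$ is a compact metric space, every subsequence of $(\mu_k)$ has a further subsequence which satisfies a large deviation principle, with some rate function $f_1\in\sF$~\cite[Lemma~4.1.23]{DZ}. By Varadhan's lemma~\cite[Theorem~4.3.1]{DZ}, $f_1^\star=f^\star$ on $S$. So $f_1=f$ by (a), and the whole sequence satisfies the principle with rate function $f$.

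Finally, $\gamma$ is bi-Lipschitz, so the proof of Lemma~\ref{lem-leaf} applies with $A=X$. The $x$-leaves are the affine subspaces normal to $S$ at $\gamma(x)$, and $f$ is affine on each cell. This gives (c).
\end{proof}
The assumption in (b) holds, for instance, when $\mu_k$ has a density proportional to $e^{-kf}$. By (c), the exposed points of $f$ form a null set. So this is not an instance of the G\"artner-Ellis theorem, which obtains the lower bound from exposed points, and which uses the limit on an open set of parameters $p$.

\subsection{A Smooth Kernel without Dimension Restriction}
We finally show that analyticity cannot be dropped in Theorems~\ref{th-alg} and~\ref{th-analytic}, and that $\sR$ is never empty.

\begin{proposition}
For all $X$ and $Y$ as in Section~\ref{sec-smooth}, there exist $b\in\sK$ and $g\in\sI$ whose covering is algebraically minimal.
\end{proposition}
\begin{proof}
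We may assume that $Y\subset[0,1)^N$. For $t\in[0,1)$ with binary digits $d_k(t)$, put $\sigma(t)=\sum_{k\geq1}2^{-k^2}d_k(t)$. This function is strictly increasing. So $F(y)=\sum_i\int_0^{y_i}\sigma$ is strictly convex on $[0,1)^N$, and $\sigma(y):=(\sigma(y_i))_i$ is a subgradient of $F$ at $y$.

We put all these subgradients on a smooth curve, by adapting Schoenberg's construction of a Peano curve~\cite{Sch}. Let $L=2^{N+1}$. Choose a smooth $1$-periodic map $\beta:\R\to\R^N$ which takes each value of $\{0,1\}^N$ identically on one of the intervals $[j/L,(j+1)/L]$, with $j$ even and $0\leq j<L$. The curve
\[
\gamma(u)=\sum_{k\geq1}2^{-k^2}\beta(L^{k-1}u)
\]
is $C^\infty$. By choosing the digits of $u$ in base $L$, we see that $\gamma([0,1])$ contains every $\sigma(y)$.

Take a smooth function $\varphi:X\to\R$ whose range contains $[0,1]$. Set $b(x,y)=\ip{\gamma(\varphi(x))}{y}$ and $g=B(F|_Y)$. For each $y\in Y$, there is $x$ with $\gamma(\varphi(x))=\sigma(y)$, and $y$ is then the only maximiser of $b(x,\cdot)-F$. It follows that $B\gal g=F$ on $Y$, and that every singleton of $Y$ is a cell of $g$.
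\end{proof}

\end{document}
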